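# Rolling-horizon guarantees against the best time decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long multi-period problems are commonly solved through subproblems of at most $\mu$ periods. Glomb, Liers and Rösel obtained $(1+\varepsilon)$-optimal solutions in this way, provided that on every $\mu$-period window the worst start state costs at most $1+\varepsilon$ times as much as the best one. We drop this condition and keep their other assumptions: costs are non-negative, and every state has an optimal continuation. Our benchmark $\Lambda^*$ is the sum of the worst-start optimal values over the best partition of the horizon into blocks of at most $\mu$ periods. It never exceeds their bound. With a forecast of $2K\mu$ periods, we attain both their bound and $(1+2/K)\Lambda^*$. With a forecast of only $\mu$ periods, we attain $4\Lambda^*$, and the factor 4 is optimal for deterministic algorithms as $\mu\to\infty$. A variant has an absolute optimality gap of at most eight times the start-state sensitivity accumulated along the best partition. If worst-start values can be computed, a forecast of $\mu$ periods also suffices to attain $1+\gamma$ times their bound and $(8+4/\gamma)\Lambda^*$ simultaneously, for any $\gamma\in(0,1]$.

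**Keywords.** Time decomposition, rolling horizon, competitive analysis, online bidding

## 1. Introduction

Planning problems in production and transport often span more periods than a solver can handle at once. A rolling-horizon method optimizes over a short window, fixes the earliest decisions and moves on. Its quality depends on how much harm a poor state can do where one window hands over to the next. This harm may vary greatly over time, and the harmless handover times need not be known or evenly spaced.

Many worst-case results concern particular models. For lot-sizing, Bitran et al. (1984) bound the error caused by partitioning the horizon, and Federgruen et al. (2007) analyze progressive interval heuristics. For online problems with switching costs, Lin et al. (2012) and Lin et al. (2020) obtain ratios $1+O(1/\mu)$ by averaging or randomizing over shifted grids, under conditions that relate switching costs to operating costs. Wang et al. (2023) adapt the window length to the forecast error when switching costs are bounded.

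The closest result is Theorem 1 of Glomb et al. (2022), which allows arbitrary coupled period problems. Suppose that on every $\mu$-period window the optimal value for the worst start state is at most $1+\varepsilon_\mu$ times the optimal value for a free start state. Their algorithm receives $\varepsilon_\mu$, imposes safeguarding constraints along a fixed grid and returns a $(1+\varepsilon_\mu)$-optimal solution. A single sensitive window can make this guarantee useless. Shifting the grid does not help if every shift meets such a window.

We replace the grid by the best of all partitions into blocks of at most $\mu$ periods. The algorithms are not told this partition. For any partition, the sum of the worst-start optimal values of its blocks bounds the optimum from above. Write $\Lambda_G$ for this sum on the grid, and $\Lambda^*$ for its minimum over all partitions. Whenever the theorem of Glomb et al. applies,
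$$z^*\le\Lambda^*\le\Lambda_G\le(1+\varepsilon_\mu)z^*,$$
where $z^*$ is the optimal value. Under only their basic assumptions (A1)–(A4), recalled below, we give deterministic algorithms with the following guarantees. No subproblem has more than $\mu$ periods.

| Forecast horizon | Upper bound on the cost | Result |
|---|---|---|
| $2K\mu$ | $\min\{\Lambda_G,\ (1+2/K)\Lambda^*\}$ | Theorem 1 |
| $\mu$ | $4\Lambda^*$ | Theorem 2(a) |
| $\mu$ | $z^*+8\Delta^*$ | Theorem 2(b) |
| $\mu$, worst-start values computable | $\min\{(1+\gamma)\Lambda_G,\ (8+4/\gamma)\Lambda^*\}$ for $0<\gamma\le1$ | Theorem 3 |

The quantity $\Delta^*$, defined in (3), sums the start-state sensitivities along the best partition.

Theorem 1 contains the earlier guarantee, but uses a longer forecast. Theorem 2 is our main result. It uses the original forecast and needs no bound such as $\varepsilon_\mu$ as input. Because of its constants, it is not stronger than the earlier theorem on every instance. Theorem 3 comes arbitrarily close to the earlier guarantee on every instance. Theorem 4 shows that, for deterministic algorithms and large $\mu$, neither the factor 4 nor the leading term $4/\gamma$ can be lowered. We do not know whether 8 is optimal, and prove only a lower bound of 4 for this constant.

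Several ingredients are borrowed. Comparing with a sum of block optima is the method of Glomb et al. The recursion over cut points is that of Wagner and Whitin (1958), and choosing the cheapest of $K$ positions is the shifting idea of Hochbaum and Maass (1985). Theorem 3 uses a rent-or-buy threshold in the spirit of Purohit et al. (2018). Our lower bounds embed the online bidding problem, whose optimal deterministic ratio is 4 (see Chrobak et al. (2008)). The central new step is the covering rule of Lemma 2, which attains this ratio for arbitrarily overlapping blocks.

Section 2 sets up the framework and analyzes the algorithms. Section 3 contains the lower bounds. Section 4 evaluates the guarantees for two classes of problems, and Section 5 concludes.

## 2. A rolling-horizon framework with variable blocks

### 2.1. Notation and assumptions

We consider period problems $P_0,\dots,P_{N-1}$. Problem $P_t$ selects a feasible triple $(\xi_t,x_t,\vartheta_t)\in\Xi_t\times X_t\times\Theta_t$ of start state, interior variables and end state, at cost $f_t(x_t)$. The periods are coupled by $\xi_{t+1}=\vartheta_t$, and the total cost is minimized. As in Glomb et al. (2022), we assume throughout:

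- **(A1)** $\Theta_t\subseteq\Xi_{t+1}$.
- **(A2)** $f_t\ge0$.
- **(A3)** Each $\xi_t\in\Xi_t$ belongs to a feasible triple of $P_t$.
- **(A4)** Problems over consecutive periods attain their optimal values, with free or with fixed start state.

Let $z^\xi(a,b)$ be the optimal value for periods $a,\dots,b-1$ with start state $\xi$, and put $z^\xi(a,a)=0$. The symbol $\xi=\circ$ stands for a free start state, and $z(a,b):=z^\circ(a,b)$. Thus $z^*=z(0,N)$. We call $\xi$ *admissible at $a$* if $\xi=\circ$, or if $a\ge1$ and $\xi\in\Xi_a$. The *worst-start value* is
$$\bar z(a,b):=\sup\{z^\xi(a,b):\xi\text{ admissible at }a\}\in[0,\infty].$$
In particular, $\bar z(0,b)=z(0,b)$.

**Lemma 1.** *For $a\le b\le e$ and $\xi$ admissible at $a$,*
$$z^\xi(a,b)+z(b,e)\le z^\xi(a,e)\le z^\xi(a,b)+\bar z(b,e).\tag{1}$$

*Proof.* For the first inequality, split an optimal solution at $b$. For the second, solve periods $a,\dots,b-1$ optimally and continue optimally from the state reached. □

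With (A2), it follows that $z^\xi(a,b)$ and $\bar z(a,b)$ are non-decreasing in $b$, and that $\bar z(a,e)\le\bar z(a,b)+\bar z(b,e)$.

Fix $1\le\mu<N$. A *block* is a set $[a,b)$ of between $1$ and $\mu$ consecutive periods. A *partition* $\pi$ divides $[0,N)$ into blocks, whose endpoints are its *cuts*. We define
$$\Lambda^*:=\min_\pi\sum_{[a,b)\in\pi}\bar z(a,b),\tag{2}$$
$$\Delta^*:=\min_\pi\sum_{[a,b)\in\pi}\ \max_{a\le e\le b}\big(\bar z(a,e)-z(a,e)\big).\tag{3}$$

The *grid* is the partition with cuts $0=g_0<g_1<\dots<g_r=N$ in which all blocks except possibly the first have length $\mu$. Its sum in (2) is $\Lambda_G$. No block contains two grid points in its interior.

By Lemma 1, every partition satisfies $\sum z(a,b)\le z^*\le\sum\bar z(a,b)$. Hence the further assumption of Glomb et al.,

- **(A5)** $z^\xi(t,t+\mu)\le(1+\varepsilon_\mu)\,z(t,t+\mu)$ for all $0\le t\le N-\mu$ and $\xi\in\Xi_t$,

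implies $\Lambda^*\le\Lambda_G\le(1+\varepsilon_\mu)z^*$. We do not assume (A5).

An algorithm has *forecast horizon $L$* if its decision for period $t$ depends only on $N$, its parameters and the problems $P_j$ with $j<t+L$. The safeguarded algorithm of Glomb et al. has forecast horizon $\mu$.

A *plan* $X$ is a feasible solution for an initial segment of the periods. Its *state at $a$* is $\vartheta_{a-1}$, or $\circ$ if $a=0$. We write $X\oplus[a,b)$ for the plan that keeps $X$ before period $a$ and then solves $[a,b)$ optimally from that state.

The following family shows what can go wrong for existing methods. It also supplies our lower bounds.

**Example 1.** Let $\mu\ge2$, $N=2\mu$ and $n=\mu-1$. Choose prices $0<y_1<\dots<y_n$, a number $\rho\ge1$ and a non-empty set $J\subseteq\{1,\dots,n\}$ with maximum $o$.

In period $j\in\{1,\dots,n\}$, permit $j$ can be bought for $y_j$. The state is the number of the last permit bought, initially $0$. So $\Xi_0=\{0\}$ and $\Theta_t=\Xi_{t+1}=\{0,\dots,\min(t,n)\}$.

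For each $j\in J$, an inspection takes place in period $\mu-1+j$. The holder of a permit $i<j$ is fined $\rho(y_j-y_{j'})$ if the preceding inspection $j'$ exists and exceeds $i$, and $\rho y_j$ otherwise. The fines therefore total $\rho y_o$ if $i<o$, and zero if $i\ge o$. There are no other costs, and (A1)–(A4) hold.

On the partition with cuts $0,\ o,\ o+\mu,\ 2\mu$, both $z$ and $\bar z$ take the values $0,y_o,0$. Hence $\Lambda^*=z^*=y_o$.

Now take $J=\{1,\dots,n\}$, prices in $[1,2]$ and $\rho=2\mu$, and add $1/\mu$ to the cost of each period. Then $\Lambda^*\le4$, and (A5) holds with a finite $\varepsilon_\mu$. Existing methods behave as follows.

- Solving block by block along a shifted grid incurs fines of at least $2\mu$, unless the grid has a cut at $n$.
- The classical rolling horizon sees inspection $j$ in period $j$ and buys permit $j$. It pays at least $\mu-1$.
- The last window forces $\varepsilon_\mu\ge2\mu$. The safeguarding constraint of Glomb et al. then allows a cost of $1+2\mu$ on $[0,\mu)$ and excludes no solution. Their algorithm also buys every permit.

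By contrast, Theorem 2(a) guarantees a cost of at most 16.

### 2.2. A longer forecast horizon

Fix an integer $K\ge1$. We combine the grid blocks, from left to right, into *groups* of $K$ blocks. The last group may be shorter. Algorithm 1 keeps one plan for each possible cut and commits itself once per group.

> **Algorithm 1** (Decomposition with variable cuts)
>
> INPUT: $P_0,\dots,P_{N-1}$, $\mu$, $K$. OUTPUT: A feasible solution.
>
> Set $h\leftarrow0$ and let $Y$ be the empty plan. For each group $[u,v)$ in turn:
>
> 1. Set $Y^a\leftarrow Y$ and $D(a)\leftarrow0$ for all $a\le h$.
> 2. For $F=h+1,\dots,v$, choose a block $[a,F)$ minimizing $D(a)+z^\xi(a,F)$, where $\xi$ is the state of $Y^a$ at $a$. Let $D(F)$ be the minimum and set $Y^F\leftarrow Y^a\oplus[a,F)$.
> 3. If $v=N$, return $Y^N$. Otherwise choose the grid block $[g_{i-1},g_i)$ of the group that minimizes $D(g_i)-D(g_{i-1})$, and set $h\leftarrow g_i$ and $Y\leftarrow Y^{g_i}$.

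**Theorem 1.** *Assume (A1)–(A4). Algorithm 1 has forecast horizon $2K\mu$, and its solution costs at most*
$$\min\{\Lambda_G,\ (1+2/K)\Lambda^*\}.$$
*If there is only one group, the cost is at most $\Lambda^*$. Under (A5), the solution is $(1+\varepsilon_\mu)$-optimal for every $K$.*

*Proof.* Suppose there are $M$ groups. Let $D_j$ be the labels computed for group $j$, and let $h_j$ be the grid point chosen there, with $h_0=0$ and $h_M=N$. By (A2) and induction on $F$, the cost of $Y^F$ exceeds that of $Y$ by at most $D_j(F)$. So the output costs at most $\sum_jD_j(h_j)$.

For each block in the range of $D_j$, we have
$$D_j(b)\le D_j(a)+\bar z(a,b).\tag{4}$$
Moreover, $D_j$ is non-decreasing. Indeed, let $F>h_{j-1}$ and let $a$ be the minimizer for $F+1$. Either $a=F$, or $a$ is also a candidate for $F$ with no larger value.

Applying (4) to the grid blocks between $h_{j-1}$ and $h_j$ and summing over $j$ gives the bound $\Lambda_G$.

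Next, let $\pi$ attain $\Lambda^*$, and let $a_j$ be its last cut not exceeding $h_j$. Since $D_j(a_{j-1})=0$, inequality (4) gives $\sum_jD_j(a_j)\le\Lambda^*$. As $a_M=h_M$, this settles the case $M=1$.

For $j<M$, write $h_j=g_i$ and let $[u,v)$ be group $j$. Then $a_j\ge g_{i-1}$, and so
$$D_j(h_j)-D_j(a_j)\le D_j(g_i)-D_j(g_{i-1})\le\frac{D_j(v)-D_j(u)}{K}.$$
Apply (4) from the last cut of $\pi$ not exceeding $u$, truncating the final block at $v$. This bounds $D_j(v)-D_j(u)$ by the sum of $\bar z$ over the blocks of $\pi$ that meet the group. Each block meets at most two groups, so the displayed terms sum to at most $2\Lambda^*/K$.

Finally, once $h_j$ is chosen, no period up to $h_j-\mu$ is changed again. For $j\ge2$, this includes all of group $j-1$. The decisions in a group thus depend on no data beyond the following group. □

### 2.3. A forecast horizon of $\mu$ periods

With forecast horizon $\mu$, a block may have to be started before we know whether it is useful. We first treat this as a covering problem.

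Suppose each block has a *price* $w(a,b)\in[0,\infty]$ that is non-decreasing in $b$, and put $w(a,a)=0$. Define $\ell(0)=0$ and
$$\ell(F):=\min\{\ell(a)+w(a,F):[a,F)\text{ a block}\}.$$
Let $p(F)$ be a minimizer. Then $\ell(F)$ is the least price of a partition of $[0,F)$. It is non-decreasing in $F$, since partitions can be truncated. We assume $\ell(N)<\infty$.

Appending $[s,F)$ to a cover that ends at $c$, where $s\le c<F\le s+\mu$, incurs a *charge* $q_c(s,F)$. We require:

- **(Q1)** $0\le q_c(s,F)\le w(s,F)$.
- **(Q2)** $q_c(s,F)\le q_c(s,b)+w(b,F)$ whenever $c<b<F$.

The following *stack rule* maintains a cover of $[0,F)$. Initially, the stack holds the dummy entry $(s(0),0):=(-1,0)$, and $\Gamma(0):=0$. Step $F=1,\dots,N$ has two parts.

1. Remove all entries $(s(c),c)$ with $s(c)\ge p(F)$. Let $(s(c),c)$ now be the top entry.
2. Choose the largest $s\in\{p(F),\dots,c\}$ with
$$q_c(s,F)\le2\big(\ell(F)-\ell(s)\big).\tag{5}$$
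Push $(s(F),F):=(s,F)$ and set $\Gamma(F):=\Gamma(c)+q_c(s,F)$.

Thus the new block starts as late as possible, subject to costing at most twice the growth of $\ell$ across it.

**Lemma 2.** *Under (Q1) and (Q2), the stack rule is well defined. Apart from the dummy, the final stack consists of blocks $[s_i,c_i)$, $i=1,\dots,k$, with*
$$s_1=0,\qquad s_i<s_{i+1}\le c_i,\qquad c_k=N.$$
*Their charges sum to $\Gamma(N)\le4\ell(N)$. No step after step $t+\mu$ adds or removes an entry that starts at or before $t$.*

*Proof.* Inductively, starts increase strictly up the stack, and each entry starts no later than the entry below it ends.

After the removals in step $F$, we have $s(c)<p(F)\le c$. For the second inequality, either nothing was removed and $c=F-1$, or the lowest removed entry starts between $p(F)$ and $c$. By (Q1), $s=p(F)$ satisfies (5). So the rule is well defined and preserves the structure of the stack. The last assertion of the lemma follows from $p(F)\ge F-\mu$.

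We prove by induction on $F$ that
$$\Gamma(F)\le4\ell(b)+2w(b,F)\qquad\text{for all }b\text{ with }s(F)<b\le F.\tag{6}$$
The case $b=F=N$ is the claimed bound. For $F=0$ there is nothing to prove. Let $F\ge1$, and let $c$ and $s$ be as in step $F$.

For $b\in\{c+1,\dots,F\}$, follow the sequence $b,p(b),p(p(b)),\dots$ to its first member $a_b\le c$. Let $e>c$ be the member before it. The entry ending at $c$ was not removed in step $e$, so $a_b=p(e)>s(c)$. Furthermore,
$$w(a_b,c)\le w(a_b,e)=\ell(e)-\ell(a_b)\le\ell(b)-\ell(a_b).$$
The induction hypothesis for $c$, applied at $a_b$, gives $\Gamma(c)\le2\ell(a_b)+2\ell(b)$. Adding (5), we obtain
$$a_b\le s\quad\Longrightarrow\quad\Gamma(F)\le2\ell(b)+2\ell(F).\tag{7}$$
Since $p(F)\le c$, we have $a_F=p(F)\le s$. Hence $\Gamma(F)\le4\ell(F)$.

Now let $s<b\le F$. If $w(b,F)\ge2(\ell(F)-\ell(b))$, then (6) follows from $\Gamma(F)\le4\ell(F)$. So suppose that
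$$w(b,F)<2\big(\ell(F)-\ell(b)\big).\tag{8}$$
Then $b<F$. Also $b>c$, since otherwise (Q1) and (8) would make $b$ a larger choice than $s$ in (5).

We claim that $a_b\le s$. If not, then $F-\mu\le s<a_b\le c$. Apply (Q1) to the first link of the chain from $a_b$ to $b$, and (Q2) to each further link. This gives $q_c(a_b,b)\le\ell(b)-\ell(a_b)$. One more use of (Q2), together with (8), yields
$$q_c(a_b,F)\le\ell(b)-\ell(a_b)+w(b,F)\le2\big(\ell(F)-\ell(a_b)\big).$$
This contradicts the maximality of $s$ and proves the claim.

Thus (7) applies. Since $\ell(F)\le\ell(b)+w(b,F)$, it implies (6). □

Worst-start values would be suitable prices, but computing them is a max-min problem. It suffices to consider the states that the algorithm has already met.

Fix $\kappa\in\{0,1\}$. Step $F$ will create a plan $X^F$ for $[0,F)$. At the beginning of this step, let $W_a$ consist of $\circ$ and the states at $a$ of the plans $X^c$ with $a\le c<F$. For each block $[b,F)$, define
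$$w(b,F):=\max\Big\{w(b,F-1),\ \max_{a,\xi}\big(z^\xi(a,F)-z^\xi(a,b)-\kappa z(b,F)\big)\Big\},\tag{9}$$
where $a$ ranges over $\max(0,F-\mu)\le a\le b$ and $\xi$ over $W_a$. The charges are
$$q_c(s,F):=\max\{w(s,c),\ z^\xi(s,F)-\kappa z(s,F)\},\tag{10}$$
where $\xi$ is the state of $X^c$ at $s$.

> **Algorithm 2** (Rolling horizon with postponed restarts)
>
> INPUT: $P_0,\dots,P_{N-1}$, $\mu$, $\kappa$. OUTPUT: A feasible solution.
>
> Initialize the stack and let $X^0$ be the empty plan. For $F=1,\dots,N$:
>
> 1. Compute the prices (9), $\ell(F)$ and $p(F)$.
> 2. Perform step $F$ of the stack rule with the charges (10), obtaining $c$ and $s$.
> 3. Set $X^F\leftarrow X^c\oplus[s,F)$. If $F\ge\mu$, fix period $F-\mu$ as in $X^F$.
>
> Return $X^N$.

**Theorem 2.** *Assume (A1)–(A4). Algorithm 2 has forecast horizon $\mu$. In each step it solves $O(\mu^2)$ problems of at most $\mu$ periods, with free or fixed start state. Its solution is feasible and costs at most*

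*(a) $4\Lambda^*$ if $\kappa=0$,*

*(b) $z^*+8\Delta^*$ if $\kappa=1$.*

*Proof.* The prices are finite, non-negative and non-decreasing in their second argument. Monotonicity and the choice $a=b=s$ in (9) give (Q1).

For (Q2), let $s\le c<b<F\le s+\mu$, and let $\xi$ be the state of $X^c$ at $s$. We have $z(s,F)\ge z(s,b)+z(b,F)$, and $\xi\in W_s$ in step $F$. Hence (9) gives
$$z^\xi(s,F)-\kappa z(s,F)\le z^\xi(s,b)-\kappa z(s,b)+w(b,F).$$
Together with $w(s,c)\le q_c(s,b)$, this proves (Q2). So Lemma 2 applies.

In step $F$, the plan $X^{F-1}$ arises from $X^c$ by appending the removed blocks, all of which start at or after $p(F)$. Therefore $X^F$ and $X^{F-1}$ agree before period $p(F)\ge F-\mu$. No fixed decision is ever changed, and period $t$ is fixed using only periods before $t+\mu$.

Each set $W_a$ used in (9) has at most $\mu+1$ elements, so $O(\mu^2)$ subproblems end at $F$. Subproblems ending earlier are new only for the at most $\mu$ states contributed by $X^{F-1}$. This gives the stated count.

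By Lemma 1 and (9),
$$w(b,F)\le\max_{b\le e\le F}\big(\bar z(b,e)-\kappa z(b,e)\big).$$
Hence $\ell(N)\le\Lambda^*$ if $\kappa=0$, and $\ell(N)\le\Delta^*$ if $\kappa=1$.

Let $[s_i,c_i)$ be the final blocks and $q_i$ their charges. Put $s_{k+1}=N$ and $q_{k+1}=0$. On $[s_i,s_{i+1})$, the output coincides with $X^{c_i}$. By (10), this plan costs at most $q_i+\kappa z(s_i,c_i)$ on $[s_i,c_i)$. Its discarded part $[s_{i+1},c_i)$ costs at least $z(s_{i+1},c_i)$. So the cost $C_i$ of the output on $[s_i,s_{i+1})$ satisfies
$$C_i\le q_i+\kappa z(s_i,c_i)-z(s_{i+1},c_i).\tag{11}$$
For $\kappa=0$, summation gives $\sum_iC_i\le\sum_iq_i\le4\Lambda^*$.

For $\kappa=1$, we use (9) with $F=c_i$, $b=s_{i+1}$, $a=s_i$ and $\xi=\circ$, followed by (10):
$$z(s_i,c_i)-z(s_i,s_{i+1})-z(s_{i+1},c_i)\le w(s_{i+1},c_i)\le q_{i+1}.$$
If $s_{i+1}=c_i$, the left-hand side is zero and the inequality is trivial. Thus (11) gives $C_i\le z(s_i,s_{i+1})+q_i+q_{i+1}$, and
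$$\sum_iC_i\le z^*+2\sum_iq_i\le z^*+8\Delta^*.\qquad\square$$

### 2.4. Retaining the guarantee of the grid

We now combine the stack rule with the grid. Here we suppose that worst-start values of blocks can be computed, which is also needed to find the best constant in (A5).

Run the stack rule with $w=\bar z$ and $q_c(s,F)=\bar z(s,F)$. Conditions (Q1) and (Q2) hold by Lemma 1. Write $w_i:=\bar z(s_i,c_i)$ for the final blocks, so that $\sum_iw_i\le4\Lambda^*$. By Lemma 2, block $i$ is known in period $s_i$. We say that it *crosses* a grid point $g$ if $s_i<g<c_i$.

> **Algorithm 3** (Grid with budgeted deviations)
>
> INPUT: $P_0,\dots,P_{N-1}$, $\mu$, $\gamma\in(0,1]$. OUTPUT: A feasible solution.
>
> Let $X$ be the empty plan. For $t=0,\dots,N-1$:
>
> 1. If $t=g_j$, set $X\leftarrow X\oplus[g_j,g_{j+1})$.
> 2. If $t=s_i$ and block $i$ crosses a grid point $g$, let $Q_i$ be the sum of $w_h$ over all $h\le i$ that cross $g$. If $Q_i\le\gamma\,\bar z(g,c_i)$, *accept* block $i$ and set $X\leftarrow X\oplus[s_i,c_i)$.
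> 3. Fix period $t$ as in $X$.
>
> Return $X$.

**Theorem 3.** *Assume (A1)–(A4) and $\Lambda^*<\infty$, and let $\gamma\in(0,1]$. Algorithm 3 has forecast horizon $\mu$, and its solution costs at most*
$$\min\{(1+\gamma)\Lambda_G,\ (8+4/\gamma)\Lambda^*\}.$$
*Under (A5), the cost is therefore also at most $(1+\gamma)(1+\varepsilon_\mu)z^*$.*

*Proof.* The current plan always reaches the next grid point, and period $t$ uses only data before $t+\mu$. By (A2), the total cost is at most the sum of the optimal values of all appended subproblems.

The grid subproblems contribute at most $\Lambda_G$. Let $i$ be the last accepted block that crosses $g_j$. The accepted blocks crossing $g_j$ contribute at most
$$Q_i\le\gamma\,\bar z(g_j,c_i)\le\gamma\,\bar z(g_j,g_{j+1}).$$
This proves the first bound.

For the second bound, consider the grid subproblem $[g,g')$, started in state $\xi$. Let $\Sigma$ be the sum of $w_h$ over all $h$ with $g\le s_h<g'$. Let $e$ be the first of these starts, or $e=g'$ if there is none. Subadditivity and monotonicity of $\bar z$ give $\bar z(e,g')\le\Sigma$, and hence
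$$z^\xi(g,g')\le z^\xi(g,e)+\Sigma.$$

If $e=g$, the first term vanishes. Otherwise, the last block $i$ with $s_i<g$ satisfies $c_i\ge e>g$. So it crosses $g$, and $Q_i$ is the total price of all blocks crossing $g$. There are two cases.

- If block $i$ was accepted, then $\xi$ lies on the plan computed for it, and $z^\xi(g,e)\le w_i\le Q_i/\gamma$.
- If it was not accepted, then $z^\xi(g,e)\le\bar z(g,c_i)<Q_i/\gamma$.

Each block crosses at most one grid point. The grid subproblems therefore contribute at most $(1+1/\gamma)\sum_iw_i$, and the accepted blocks at most $\sum_iw_i$. The total is at most $(2+1/\gamma)\cdot4\Lambda^*$. □

## 3. Lower bounds for a forecast horizon of $\mu$ periods

We return to the general family of Example 1. With forecast horizon $\mu$, the decision on permit $j$ depends on $J$ only through $J\cap\{1,\dots,j\}$. The recurrence in the next proof is the one for online bidding in Chrobak et al. (2008), who attribute that argument to Azar.

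**Lemma 3.** *Let $C<4$. For all sufficiently large $\mu$, there are prices with the following property. For every $\rho\ge1$ and every deterministic algorithm with forecast horizon $\mu$, there is a set $J$ for which the algorithm ends with a permit below $o$ or spends more than $Cy_o$ on permits.*

*Proof.* We may assume $C\ge1$. Choose $\eta>0$ with $C':=C(1+\eta)<4$, and let $y_j=(1+\eta)^j$ for $j\ge0$. Suppose that neither alternative occurs for any $J$.

Construct $J$ by including $1$, and including $j+1$ exactly when the algorithm buys permit $j<n$. Let $b_1<\dots<b_k$ be the permits bought, and put $b_0=0$. Then $b_k=n$, since otherwise the last inspection would be failed.

On the set $\{b_0+1,\dots,b_{h-1}+1\}$, the algorithm sees the same data up to period $b_h$. It therefore again buys $b_1,\dots,b_h$. With $S_h:=y_{b_1}+\dots+y_{b_h}$ and $S_0:=0$, we obtain $S_h\le C'y_{b_{h-1}}$. That is,
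$$S_1\le C',\qquad S_h\le C'(S_{h-1}-S_{h-2})\quad(h\ge2).$$
In particular, $y_n\le S_k\le4^k$.

The ratios $u_h:=S_h/S_{h-1}$ exceed 1. They satisfy $u_2\le C'$ and, for $h\ge3$,
$$u_h\le C'(1-1/u_{h-1})\le(C'/4)\,u_{h-1}.$$
So $k$ is bounded by a constant depending only on $C'$. This contradicts $(1+\eta)^n\le4^k$ for large $n$. □

**Theorem 4.** *Let $C<4$, and let $\gamma\in[0,1]$ and $R\ge1$ satisfy $\gamma R<4$. For all sufficiently large $\mu$, no deterministic algorithm with forecast horizon $\mu$ has any one of the following guarantees on all instances satisfying (A1)–(A4):*

*(a) cost at most $C\Lambda^*$, even if only instances with $\Lambda^*=z^*$ are considered;*

*(b) cost at most $z^*+C\Delta^*$;*

*(c) cost at most $\min\{(1+\gamma)\Lambda_G,\ R\Lambda^*\}$.*

*Proof.* (a) Apply Lemma 3 with $\rho=4$. In both alternatives, the cost exceeds $Cy_o$, and $y_o=\Lambda^*=z^*$.

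(b) Put $\mu$ cost-free periods in front of the instance. In period 0, one of two identical-looking copies of the instance must be chosen irrevocably. This choice cannot depend on any later cost. Make the copy that is not chosen free of charge, and use (a) on the chosen copy. Then $z^*=0$ and $\Delta^*\le\Lambda^*\le y_o$, whereas the algorithm pays more than $Cy_o$.

(c) Choose $\rho>R$ with $\gamma\rho<4$, and apply Lemma 3 with the constant $\gamma\rho$. If the algorithm ends with a permit below $o$, it pays at least $\rho y_o>R\Lambda^*$.

Otherwise it spends more than $\gamma\rho y_o$ on permits. Modify the last period, $2\mu-1$, so that holders of a permit $i\ge o$ pay $\rho y_o$ there. This period is not visible until all purchases have been made, so the purchases do not change. The grid has cuts $0,\mu,2\mu$, and now $\Lambda_G=\rho y_o$. The algorithm pays more than $(1+\gamma)\Lambda_G$. □

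For $\gamma=0$, part (c) says that the exact bound $\Lambda_G$ cannot be combined with a constant multiple of $\Lambda^*$ for all $\mu$. This explains the longer forecast in Theorem 1.

In the instance used for (a), every block of the optimal partition has $\bar z=z$. Hence Theorem 2(b) would be false without the inner maximum in (3).

## 4. Solving problems with irregular start-state sensitivity

### 4.1. Few windows satisfy (A5)

The inequality in (A5) is needed only on enough windows to cover the horizon, which can be about one window in $\mu$.

**Corollary 1.** *Assume (A1)–(A4). Suppose each period $t\ge\mu$ lies in some $\mu$-period block with $\bar z\le(1+\varepsilon)z$. Then $\Lambda^*\le2(1+\varepsilon)z^*$. In particular, Algorithm 2 with $\kappa=0$ returns a solution of cost at most $8(1+\varepsilon)z^*$.*

*Proof.* Together with $[0,\mu)$, on which $\bar z=z$, these blocks cover all periods. Take an inclusion-minimal subcover and number it from left to right. The odd-numbered blocks are pairwise disjoint, as are the even-numbered ones. So their values $z$ sum to at most $2z^*$. Truncating each block at the start of the next gives a partition and does not increase $\bar z$. □

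### 4.2. Time-dependent changeover costs

Suppose that $\bar z(a,b)-z(a,b)\le\alpha_a$ for all blocks with $a\ge1$. This holds, for example, if any start state can be exchanged for any other at the beginning of period $a$ at cost at most $\alpha_a$.

It also holds in the setting of Theorem 2 of Glomb et al. (2022). There the periods come from an infinite sequence, and any start state can be steered to any end state within $m+1$ periods at cost at most $\alpha$. Let $\alpha_a$ be such a bound for the steering that begins in period $a$. If $b\le a+m+1$, then $\bar z(a,b)\le\alpha_a$. Otherwise, we steer into a free optimal solution of $[a,b)$ and follow it.

Their argument charges the uniform bound $\alpha$ at each interior grid point. We obtain a bound in terms of the cheapest cuts.

**Corollary 2.** *Assume (A1)–(A4), and let the numbers $\alpha_a$ be as above. Algorithm 2 with $\kappa=1$ has an absolute optimality gap of at most*
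$$8\min_\pi\ \sum_{a\text{ cut of }\pi,\ 0<a<N}\alpha_a.$$
*If $\mu\ge2$ and the $\alpha_a$ are independent and uniform on $[0,\alpha]$, the expected gap is at most $32\alpha N/(\mu^2-1)$.*

*Proof.* The first claim follows from Theorem 2(b), since the first block contributes zero to (3).

For the second, divide $1,\dots,N-1$ into consecutive sets of $h=\lfloor\mu/2\rfloor$ periods and a remainder. In each complete set, cut where $\alpha_a$ is smallest. All resulting blocks have length at most $2h-1\le\mu$. There are at most $N/h$ interior cuts, each with expected value $\alpha/(h+1)$. Finally, $h(h+1)\ge(\mu^2-1)/4$. □

In this random model, the corresponding sum along a prescribed grid has expectation of order $\alpha N/\mu$ for $N\ge2\mu$. The bound thus improves by a factor of order $\mu$. If all $\alpha_a$ are equal, the grid is already the best partition, and Corollary 2 loses the factor 8.

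## 5. Conclusion, Outlook

Under (A1)–(A4), a rolling-horizon guarantee can be based on the best partition of the horizon instead of the worst window. A longer forecast brings the cost bound arbitrarily close to $\Lambda^*$ while keeping the guarantee of Glomb et al. With a forecast of $\mu$ periods, the optimal deterministic factor tends to 4 as $\mu\to\infty$.

The best constant in Theorem 2(b) remains open between 4 and 8, and we have not studied randomized algorithms. Our results are theoretical. Algorithm 2 solves $O(\mu^2)$ subproblems per period, and reducing this number would be the natural first step towards large applications such as tail assignment.
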